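# Optimal Query Bounds for Quantum PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum examples reduce the sample complexity of PAC learning by at most a constant factor. Salmon, Strelchuk, and Gur [SSG24] showed that a learner who can run the circuit preparing the examples, both forward and backward, gains an almost quadratic speedup in the accuracy. They left open the exact complexity of realizable learning in this model, and asked whether agnostic learning also admits a speedup. We answer both questions.

For every class of VC dimension $d\ge2$, realizable learning takes $\Theta((d+\log(1/\delta))/\sqrt\varepsilon)$ queries. This removes a factor of $\log^9(1/\varepsilon)$ from the upper bound and supplies the confidence term missing from the lower bound.

In the agnostic case there is no general speedup. Once $d\ge C\log(1/\varepsilon)$, the worst-case complexity is the classical $\Theta(d/\varepsilon^2)$, and parities attain it. For fixed $d$ the worst-case complexity is $\varepsilon^{-2+\Theta(1/d)}$. Every VC class therefore admits some polynomial speedup, but a quadratic one can fail already for $d=3$.

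## 1 Introduction

A basic task of quantum learning theory is to determine how much data a quantum computer can save. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a class of VC dimension $d$, and let $P$ be an unknown distribution on labelled examples. With probability at least $1-\delta$, the learner must return a classifier $\widehat h$ such that
$$\operatorname{err}_P(\widehat h)\le\min_{h\in\mathcal H}\operatorname{err}_P(h)+\varepsilon .$$
The problem is *realizable* if the minimum is promised to be zero, and *agnostic* otherwise. The classical sample complexities are, respectively,
$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)\qquad\text{and}\qquad\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\right).\tag{1}$$
The sharp upper bounds are due to Hanneke [Han16] and Talagrand [Tal94].

Bshouty and Jackson [BJ99] proposed giving the learner copies of the state
$$|\psi_P\rangle=\sum_{x,y}\sqrt{P(x,y)}\,|x,y\rangle .$$
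Arunachalam and de Wolf [AdW18] proved that both rates in (1) remain the same.

The picture changes if the learner can apply a unitary that prepares $|\psi_P\rangle$, together with its inverse. Such access is available when the examples come from a known circuit, or from a data set that can be read in superposition. For the number $Q$ of calls needed in the realizable case, Salmon, Strelchuk, and Gur [SSG24] proved
$$\Omega\left(\frac d{\sqrt\varepsilon}\right)\le Q\le O\left(\frac{d+\log(1/\delta)}{\sqrt\varepsilon}\,\log^9\frac1\varepsilon\right).\tag{2}$$
They asked for matching bounds, and for a study of the agnostic case. One might expect a quadratic gain there too, since amplitude estimation evaluates the error of any one hypothesis with $O(1/\varepsilon)$ calls.

Our results are as follows.

1. **Realizable learning.** The optimal number of calls is $\Theta((d+\log(1/\delta))/\sqrt\varepsilon)$ for every class with $d\ge2$ (Theorem 1).
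2. **Agnostic learning in high dimension.** If $d\ge C\log(1/\varepsilon)$, then parities on $d$ bits require $\Omega(d/\varepsilon^2)$ calls. Measuring the examples and running a classical learner is thus optimal in the worst case (Theorem 2).
3. **Agnostic learning in fixed dimension.** For $d\ge3$, the optimal exponent of $1/\varepsilon$ lies between $2-\frac4{d+2}$ and $2-\frac2{d+1}$ (Theorem 3).

Section 2 gives the formal statements, and Section 3 compares them with earlier work. Sections 4 and 5 prove the realizable upper bound and the agnostic lower bounds. The complementary bounds are proved in the appendices.

## 2 Main results

### 2.1 Notation

Instance spaces are finite, and no bound depends on their size. We write $\operatorname{ER}(h)=\{(x,y):h(x)\ne y\}$ and $\operatorname{err}_P(h)=P(\operatorname{ER}(h))$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

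### 2.2 The oracle model

The learner has a black box $U$ with $U|0\rangle=|\psi_P\rangle$. A *query* is one application of $U$ or $U^\dagger$, possibly controlled. All other operations are free. The learner must succeed for every admissible $P$ and every such $U$, and its output need not belong to $\mathcal H$.

Let $Q_{\rm re}(\mathcal H,\varepsilon,\delta)$ be the least worst-case number of queries of a realizable learner. Let $Q_{\rm ag}(\mathcal H,\varepsilon)$ be the agnostic analogue with $\delta=1/3$. Its supremum over classes of VC dimension at most $d$ is denoted by $Q_{\rm ag}(d,\varepsilon)$.

### 2.3 Realizable learning

Our first theorem closes the gap in (2).

**Theorem 1.** *For every class $\mathcal H$ of VC dimension $d\ge2$, every $\varepsilon\le1/8$ and every $\delta\le1/11$,*
$$Q_{\rm re}(\mathcal H,\varepsilon,\delta)=\Theta\left(\frac{d+\log(1/\delta)}{\sqrt\varepsilon}\right).$$
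*The upper bound is attained by a majority vote of hypotheses from $\mathcal H$.*

Amplitude amplification draws an example from a region of mass $a$ with $O(1/\sqrt a)$ queries. We can therefore afford only $O(d+\log(1/\delta))$ examples from regions of mass about $\varepsilon$. Our learner is a recursion in which these expensive examples are shared by all later calls. Its branching factor grows with the depth, but the required accuracy relaxes faster, so the costs of the levels form a convergent series.

### 2.4 Agnostic learning

The class of parities on $d$ bits has VC dimension $d$. For it, the classical rate cannot be improved.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. If $\varepsilon\le1/32$, $d\ge C_0\log(1/\varepsilon)$, and $\mathcal H$ is the class of parities on $\{0,1\}^d$, then*
$$Q_{\rm ag}(\mathcal H,\varepsilon)=\Theta(d/\varepsilon^2).$$
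*Consequently, $Q_{\rm ag}(d,\varepsilon)=\Theta(d/\varepsilon^2)$ in this range.*

The next theorem shows that some condition on $d$ is necessary.

**Theorem 3.** *Fix $d$ and let $\varepsilon\to0$. For $d\ge1$,*
$$Q_{\rm ag}(d,\varepsilon)=O_d\left(\varepsilon^{-2+\frac2{d+1}}\log^{C}(1/\varepsilon)\right).$$
*For $d\ge3$,*
$$Q_{\rm ag}(d,\varepsilon)=\Omega\left(\frac{\varepsilon^{-2+\frac4{d+2}}}{\log^2(1/\varepsilon)}\right).$$

In particular, no bound of the form $f(d)/\varepsilon^{2-\gamma}$ holds for all classes, whatever the function $f$ and the constant $\gamma>0$. The two bounds determine the saving in the exponent to within a factor of two. We do not determine the exact exponent for fixed $d\ge2$.

### 2.5 Identifying a weak bias

Both agnostic lower bounds follow from one statement about quantum access to an i.i.d. sample.

**Assumption 1.** The distribution $p$ has full support on a finite set $\mathcal W$, and $0<\eta\le1/2$. The functions $g_1,\dots,g_M:\mathcal W\to\{-\eta,0,\eta\}$ are pairwise orthogonal in $L^2(p)$, with $\mathbb E_pg_c=0$ and $\mathbb E_pg_c^2=\alpha^2$. The Gram matrix of the functions $v_c=g_c^2-\alpha^2$ has operator norm at most $\alpha^2\eta^2$.

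Put $p_c=(1+g_c)p$. A *query to a string* $z\in\mathcal W^K$ is a unitary $\sum_i|i\rangle\langle i|\otimes V_{i,z_i}$, where the algorithm chooses the unitaries $V_{i,w}$ independently of $z$.

**Theorem 4.** *Under Assumption 1, draw $c$ uniformly from $[M]$ and then $z\sim p_c^K$. Suppose that an algorithm makes $Q$ queries to $z$ and outputs a list of at most $\ell$ indices. For all $\Lambda\ge0$ and $1\le\lambda\le1/\eta$,*
$$\Pr[c\text{ is listed}]^{1/2}\le Ce^{\Lambda/2}\left(\sqrt{\frac\ell M}+\alpha Q\,e^{C\lambda^2\alpha^2Q}\left(e^{-\lambda\Lambda/2}+\frac{1+\lambda\alpha Q}{\sqrt M}\right)\right).$$

The bound does not depend on $K$. The quantity $\alpha Q$, which governs amplitude estimation, enters only polynomially and can be absorbed when $M$ is large. The exponent contains the classical quantity $\alpha^2Q$.

## 3 Related work

**Quantum PAC learning with a preparation circuit.** The closest work is [SSG24]. It introduced the use of amplitude amplification to sample counterexamples in this model, and combined it with the equivalence-query learner of Głuch and Urbanke [GU21]. We keep the sampling step and replace the learner. Isogai, Yoshida, and Murao [IYM26] showed that the advantage requires access to $U^\dagger$. Kothari [Kot14] obtained optimal bounds for oracle identification, a related problem with membership queries on a known domain.

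**Recursive majority votes.** Training later voters on the mistakes of earlier ones goes back to Schapire [Sch90]. Simon [Sim15] and Hanneke [Han16] removed logarithmic factors by applying uniform convergence inside an error region, and Section 4 uses this idea. Hanneke's construction is symmetric among its recursive calls. Ours must be sequential, because we sample an error region only after its voters have been computed. The growing branching factor compensates for this.

**Quantum estimation of many means.** Distinguishing two distributions at Hellinger distance $\alpha$ takes $\Theta(1/\alpha)$ queries [Bel19]. Stronger lower bounds are known for estimating a whole vector of means [vA21, CHJ22], but a learner need only find one good hypothesis. The lower bounds for finding biased coordinates in [WYLC21, CdW23] assume that a query reveals a single coordinate, whereas one example reveals the loss of every hypothesis. We know of no earlier agnostic lower bound in the present model that grows faster than $1/\varepsilon$.

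Our agnostic upper bound combines chaining with the estimator of [CHJ22]. Its exponent $2d/(d+1)$ also governs the size of $\varepsilon$-approximations in discrepancy theory [MWW93].

**Recording queries.** The proof of Theorem 4 uses Zhandry's compressed oracle [Zha19], in the form for product distributions developed by Hamoudi and Magniez [HM21]. It also uses the hybrid argument of [BBBV97]. The additional step is to compare the null and planted executions as functions of the recorded sample, after truncating their likelihood ratio.

## 4 Proof of the realizable upper bound

We first record the sampling primitive.

**Lemma 5 (Conditional sampling).** *Given a set $B$ of labelled examples, $a\in(0,1]$ and an integer $m$, a procedure $\mathrm{Sample}(B,a,m)$ uses $O(m/\sqrt a)$ queries and returns at most $m$ examples. Given their number, they are i.i.d. from $P(\cdot\mid B)$. If $P(B)\ge a$, it returns $m$ examples with probability at least $1-e^{-m/4}$.*

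*Proof.* A trial first measures $|\psi_P\rangle$. If the outcome is outside $B$, it prepares a new copy, applies $j$ Grover iterations for $B$, and measures. Here $j$ is uniform in $\{0,\dots,\lceil a^{-1/2}\rceil-1\}$. Grover iterations preserve the ratios of amplitudes inside $B$, so an outcome in $B$ has law $P(\cdot\mid B)$.

If $a\le P(B)\le3/4$, the second measurement lands in $B$ with probability at least $1/4$ by [BBHT98, Lemma 2]. If $P(B)>3/4$, the first one does. Run $8m$ trials, keep the first $m$ successes, and apply the Chernoff bound. ∎

For a list $L$ of hypotheses, let $\mu_L(z)$ be the fraction of its members that misclassify $z$. For $i\ge0$ set
$$r_i=2^{i+3},\qquad\theta_i=\frac4{r_i},\qquad N_i=\prod_{j<i}r_j=2^{i(i+5)/2},\qquad\varepsilon_i=\varepsilon N_i^4,$$
and let $m_i=\lceil Cr_i^7(d+\log(1/\delta))\rceil$ for a large enough constant $C$.

> **Procedure $\mathrm{Learn}(i,S)$.**
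>
> 1. If $\varepsilon_i\ge1$, return a list of one hypothesis from $\mathcal H$ consistent with $S$.
> 2. For $j=1,\dots,r_i$:
>    - let $L_j=\mathrm{Learn}(i+1,S)$;
>    - let $B_j=\{z:\mu_{L_j}(z)\ge\theta_{i+1}\}$;
>    - add the output of $\mathrm{Sample}(B_j,\varepsilon_i/r_i^2,m_i)$ to $S$.
> 3. Return the concatenation of $L_1,\dots,L_{r_i}$.

The learner outputs the majority vote of $\mathrm{Learn}(0,\emptyset)$. All examples lie in the support of $P$, so Step 1 is always possible. Every member of a returned list is consistent with the input $S$. Lists returned at the same depth have the same length.

Call an execution of $\mathrm{Sample}$ at depth $i$, on a set $B$, *good* if either $P(B)<\varepsilon_i/r_i^2$ or every $h\in\mathcal H$ consistent with its output satisfies $P(\operatorname{ER}(h)\mid B)\le r_i^{-6}$.

**Lemma 6.** *If all executions of $\mathrm{Sample}$ are good, then every list $L$ returned at depth $i$ satisfies $P(\mu_L\ge\theta_i)\le\varepsilon_i$.*

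*Proof.* We use induction from the deepest level, where $\varepsilon_i\ge1$. At any other level, the induction hypothesis gives $P(B_j)\le\varepsilon_{i+1}=r_i^4\varepsilon_i$. If $k>j$, then each $h\in L_k$ is consistent with the examples drawn from $B_j$. Either case of goodness now gives
$$P(B_j\cap\operatorname{ER}(h))\le\varepsilon_i/r_i^2.\tag{3}$$

Suppose that $\mu_L(z)\ge\theta_i$, which means that $\sum_k\mu_{L_k}(z)\ge4$. Then $z$ belongs to some $B_j$. Take the least such $j$. The terms with $k<j$ sum to at most $r_i\theta_{i+1}=2$, and the $j$-th term is at most $1$. The terms with $k>j$ therefore sum to at least $1$. Hence, for every $z$,
$$\mathbf 1\{\mu_L(z)\ge\theta_i\}\le\sum_{j<k}\mathbf 1\{z\in B_j\}\,\mu_{L_k}(z).$$
Taking expectations and using (3) proves the claim. ∎

*Proof of the upper bound in Theorem 1.* By [BEHW89], after $C\gamma^{-1}(d\log(2/\gamma)+\log(1/\beta))$ realizable i.i.d. examples, all consistent hypotheses have error at most $\gamma$ with probability at least $1-\beta$. Apply this to $P(\cdot\mid B_j)$ with $\gamma=r_i^{-6}$ and $\beta=\delta e^{-r_i}$. Together with Lemma 5, it shows that an execution at depth $i$ is good with probability at least $1-2\delta e^{-r_i}$, conditionally on the past.

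There are at most $N_{i+1}$ executions at depth $i$, and $\sum_i2N_{i+1}e^{-r_i}<1$. Thus all executions are good with probability at least $1-\delta$. Since $\theta_0=1/2$, Lemma 6 then bounds the error of the majority vote by $\varepsilon$.

The number of queries is always at most
$$C\sum_{i\ge0}N_{i+1}\frac{m_ir_i}{\sqrt{\varepsilon_i}}\le C\,\frac{d+\log(1/\delta)}{\sqrt\varepsilon}\sum_{i\ge0}\frac{r_i^9}{N_i}.$$
The last series equals $\sum_i2^{9(i+3)-i(i+5)/2}$, which is an absolute constant. ∎

## 5 Proof of the agnostic lower bounds

We represent an execution by a superposition of partially recorded samples. Lemma 7 shows that, under $p$, the recorded sample rarely favors a randomly chosen $p_c$. Lemma 8 shows that the execution under $p_c$ stays close to a truncated execution under $p$. These two facts give Theorem 4, which we then apply to learning.

### 5.1 Databases

A *database* is an element $D\in(\mathcal W\cup\{\bot\})^K$. For a distribution $\nu$ with full support on $\mathcal W$, put $\nu(D)=\prod_{i:D_i\ne\bot}\nu(D_i)$. For a function $F$ from databases to the Hilbert space of the algorithm, put
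$$\|F\|_\nu^2=\sum_D\nu(D)\|F(D)\|^2.$$
For a function $f$ of one cell this reads $\|f\|_\nu^2=\|f(\bot)\|^2+\mathbb E_\nu\|f\|^2$.

Let $\zeta(\bot)=1$ and $\zeta(w)=-1$ for $w\in\mathcal W$, and define
$$S_\nu f=f-\big(f(\bot)-\mathbb E_\nu f\big)\zeta .$$
Since $\|\zeta\|_\nu^2=2$, this is a reflection for $\|\cdot\|_\nu$. It exchanges the indicators of $\{\bot\}$ and $\mathcal W$.

Defer all measurements. Regard the state of the algorithm as a function of $z\in\mathcal W^K$, extend it by zero to the other databases, and apply $S_\nu$ to every cell. Call the result $F_\nu$. It has three properties.

- Initially, $F_\nu$ is supported on the empty database and does not depend on $\nu$.
- When $z\sim\nu^K$, an output event with projector $\Pi$ has probability $\|\Pi F_\nu\|_\nu^2$. In particular, $\|F_\nu\|_\nu=1$.
- A query $O$, extended by $V_{i,\bot}=I$, acts on $F_\nu$ as $\overline S_\nu O\overline S_\nu$. Here $\overline S_\nu$ applies $S_\nu$ to the cell named by the index register. The reflections on the other cells commute with the query and cancel.

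An execution thus consists of $T=2Q$ applications of $\overline S_\nu$, interleaved with unitaries that act pointwise in $D$ and do not depend on $\nu$. Let $F^t$ and $F^t_c$ be the states for $\nu=p$ and $\nu=p_c$ after $t$ reflections and the pointwise unitary that follows them.

A *block* is a pair $(i,D_{-i})$ consisting of an index and the contents of all other cells. Fixing the index register to $i$ and the other cells to $D_{-i}$ turns $F$ into a function $f$ of cell $i$. The operator $\overline S_\nu$ acts as $S_\nu$ on each block, and
$$\|F\|_\nu^2=\sum_{\text{blocks}}\nu(D_{-i})\|f\|_\nu^2 .$$
Writing $\mathbb E_c$ for the average over $c\in[M]$, Assumption 1 gives
$$\mathbb E_c\|\mathbb E_p[g_cf]\|^2\le\frac{\alpha^2}M\|f\|_p^2,\qquad\mathbb E_c\|\mathbb E_p[v_cf]\|^2\le\frac{\alpha^2\eta^2}M\|f\|_p^2.\tag{4}$$
Finally, define the *score* $s_c(D)=\sum_{i:D_i\ne\bot}g_c(D_i)$. It bounds the likelihood ratio:
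$$p_c(D)\le e^{s_c(D)}p(D).\tag{5}$$

### 5.2 Proof of Theorem 4

Let $\Phi(s)=1/(1+e^{\lambda(\Lambda-s)})$, and set
$$\tau_t=\mathbb E_c\sum_Dp(D)\,\Phi(s_c(D))\,\|F^t(D)\|^2.$$

**Lemma 7 (Scores under the null).** *For $0\le t\le T$,*
$$\sqrt{\tau_t}\le e^{C\lambda^2\alpha^2t}\left(e^{-\lambda\Lambda/2}+\frac{C\lambda\alpha t}{\sqrt M}\right).$$

*Proof.* Pointwise unitaries do not change $\tau_t$, so it suffices to consider one reflection. Fix $c$ and a block of $F^t$, and put $s=s_c(D_{-i})$.

We have $|\Phi'|\le\lambda\Phi$ and $|\Phi''|\le\lambda^2\Phi$. Since $\lambda\eta\le1$, the values of $\Phi$ on $[s-\eta,s+\eta]$ are within a factor $e$ of $\Phi(s)$. As $g_c$ takes only the values $0$ and $\pm\eta$, quadratic interpolation gives the exact identity
$$\Phi(s+g_c)=\Phi(s)+Ag_c+Bg_c^2,\qquad|A|\le e\lambda\Phi(s),\quad|B|\le e\lambda^2\Phi(s).$$

Put $a=f(\bot)-\mathbb E_pf$, so that $\|a\|\le\sqrt2\|f\|_p$. The reflection replaces $f(w)$ by $f(w)+a$ for $w\in\mathcal W$, and it preserves $\|f\|_p$. The $\Phi$-weighted squared norm of the block therefore changes by
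$$\begin{aligned}
\Delta&=\mathbb E_p\big[(Ag_c+Bg_c^2)(\|f+a\|^2-\|f\|^2)\big]\\
&=2\operatorname{Re}\big\langle a,\;A\,\mathbb E_p[g_cf]+B\,\mathbb E_p[v_cf]\big\rangle+B\alpha^2\big(\mathbb E_p\|f+a\|^2-\mathbb E_p\|f\|^2\big),
\end{aligned}$$
where we used $\mathbb E_pg_c=\mathbb E_pv_c=0$. The last difference has absolute value at most $\|f\|_p^2$. Using $\Phi\le\sqrt\Phi$ and $\lambda\le1/\eta$, we obtain
$$\Delta\le C\lambda\sqrt{\Phi(s)}\,\|f\|_p\left(\|\mathbb E_p[g_cf]\|+\frac{\|\mathbb E_p[v_cf]\|}\eta\right)+C\lambda^2\alpha^2\Phi(s)\|f\|_p^2 .$$

Sum over blocks with weights $p(D_{-i})$, and average over $c$. The terms $\Phi(s)\|f\|_p^2$ total at most $e\tau_t$. By Cauchy–Schwarz and (4),
$$\tau_{t+1}\le(1+C\lambda^2\alpha^2)\tau_t+C\lambda\alpha\sqrt{\tau_t/M}.$$
Hence $\sqrt{\tau_{t+1}}\le(1+C\lambda^2\alpha^2)\sqrt{\tau_t}+C\lambda\alpha/\sqrt M$. Iterating from $\tau_0=\Phi(0)\le e^{-\lambda\Lambda}$ gives the lemma. ∎

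Let $\chi(s)$ equal $1$ for $s\le\Lambda+1$, equal $0$ for $s\ge\Lambda+2$, and be linear in between. Write $\chi_c$ for multiplication by $\chi(s_c(D))$.

**Lemma 8 (Truncated hybrid bound).**
$$\Big(\mathbb E_c\|F_c^T-\chi_cF^T\|_{p_c}^2\Big)^{1/2}\le Ce^{\Lambda/2}\alpha\sum_{t<T}\left(\frac1{\sqrt M}+\sqrt{\tau_t}\right).$$

*Proof.* Initially $F_c^0=\chi_cF^0$. The pointwise unitaries commute with $\chi_c$, and every step of the execution under $p_c$ preserves $\|\cdot\|_{p_c}$. Telescoping gives
$$\|F_c^T-\chi_cF^T\|_{p_c}\le\sum_{t<T}\big\|(\overline S_{p_c}\chi_c-\chi_c\overline S_p)F^t\big\|_{p_c}.\tag{6}$$

Fix a block of $F^t$, and put $s=s_c(D_{-i})$. On this block write $\chi_c=\chi(s)+\kappa$. Then $\kappa(\bot)=0$ and $|\kappa|\le|g_c|$ on $\mathcal W$. Moreover, $\kappa$ vanishes unless $s$ lies in $J=[\Lambda+\frac12,\Lambda+\frac52]$. The definition of the reflections gives
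$$S_{p_c}(\chi_cf)-\chi_cS_pf=\chi(s)\,\mathbb E_p[g_cf]\,\zeta+\mathbb E_{p_c}[\kappa f]\,\zeta+\big(f(\bot)-\mathbb E_pf\big)\kappa\zeta .$$
Since $p_c\le\frac32p$ on $\mathcal W$ and $\mathbb E_p\kappa^2\le\alpha^2$, the $\|\cdot\|_{p_c}$-norm of this function is at most
$$\sqrt2\,\chi(s)\|\mathbb E_p[g_cf]\|+C\alpha\|f\|_p\,\mathbf 1\{s\in J\}.$$

This bound vanishes for $s>\Lambda+3$. For the other blocks, (5) gives $p_c(D_{-i})\le e^{\Lambda+3}p(D_{-i})$. If $s\in J$, then every database in the block has score at least $\Lambda$, and there $\Phi\ge1/2$. Squaring, summing over blocks and using (4), we find
$$\mathbb E_c\big\|(\overline S_{p_c}\chi_c-\chi_c\overline S_p)F^t\big\|_{p_c}^2\le Ce^\Lambda\alpha^2\left(\frac1M+\tau_t\right).$$
The lemma follows from (6) and Minkowski's inequality. ∎

*Proof of Theorem 4.* Let $\Pi_c$ project onto the outputs that list $c$. Then $\sum_c\Pi_c\preceq\ell I$, and the success probability is $\mathbb E_c\|\Pi_cF_c^T\|_{p_c}^2$. By (5),
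$$\mathbb E_c\|\Pi_c\chi_cF^T\|_{p_c}^2\le e^{\Lambda+2}\,\mathbb E_c\|\Pi_cF^T\|_p^2\le e^{\Lambda+2}\,\frac\ell M.$$
The triangle inequality and Lemmas 7 and 8, with $T=2Q$, finish the proof. ∎

### 5.3 From learning to identification

Let $\Xi$ be a finite set with the uniform measure. Let $u_1,\dots,u_M:\Xi\to\{-1,0,1\}$ be pairwise orthogonal, with $\mathbb Eu_c^2=\rho$. Let $h_c:\Xi\to\{\pm1\}$ agree with $u_c$ wherever $u_c\ne0$. Take $p$ uniform on $\mathcal W=\Xi\times\{\pm1\}$, and set
$$\eta=8\varepsilon/\rho,\qquad g_c(\xi,y)=\eta\,y\,u_c(\xi),\qquad\alpha^2=\eta^2\rho .$$
We assume that $\eta\le1/2$.

**Lemma 9.** *Let $\mathcal H$ be a class on $[K]\times\Xi$ containing all functions $(i,\xi)\mapsto h_c(\xi)$. Suppose that $Q_{\rm ag}(\mathcal H,\varepsilon)\le Q$, where $Q\ge1$ and $\sqrt K\ge126\,Q/\varepsilon^2$. Then, with $Q$ queries to $z\sim p_c^K$, one can output a list of at most $4/\rho$ indices that contains $c$ with probability at least $1/2$.*

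*Proof.* Write $z_i=(\xi_i,y_i)$, and let $P_z$ be uniform on the $K$ examples $((i,\xi_i),y_i)$. Identify $\mathcal W$ with a cyclic group. Let $U$ apply the Fourier transform to the index register and then add $z_i$ to the second register. It satisfies
$$U|0\rangle=K^{-1/2}\sum_i|i,z_i\rangle=|\psi_{P_z}\rangle .$$
Each controlled use of $U$ or $U^\dagger$ is one query to $z$. Run the learner with this $U$, and let $\widehat h$ be its output.

We first show that $\widehat h$ cannot overfit $z$. For a fixed $h$, let $\gamma_i(h,z_i)$ be $y_ih(i,\xi_i)$ minus its mean under $p_c$. Put $G=K^{-1}\sum_i\gamma_i(\widehat h,z_i)$. Let $z^{(i)}$ be $z$ with its $i$-th entry replaced by an independent copy.

By the hybrid argument [BBBV97], the final states on $z$ and $z^{(i)}$ are at distance at most $2\sum_ta_{t,i}$. Here $a_{t,i}$ is the norm of the component with index $i$ just before query $t$ on input $z$. Since $\sum_ia_{t,i}^2=1$, the average of these distances over $i$ is at most $2Q/\sqrt K$.

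If the learner is run on $z^{(i)}$ instead of $z$, the product $\gamma_i(\widehat h,z_i)\gamma_j(\widehat h,z_j)$ has mean zero for every $j\ne i$. This product is bounded by $4$ in absolute value, so
$$\mathbb EG^2\le\frac4K+\frac{16Q}{\sqrt K}.$$

The correlation $K^{-1}\sum_iy_ih_c(\xi_i)$ has mean $\eta\rho=8\varepsilon$ and variance at most $1/K$. By Chebyshev's inequality, with probability at least $5/6$ this correlation is at least $7\varepsilon$ and $|G|\le\varepsilon$. With probability at least $2/3$, the correlation of $\widehat h$ under $P_z$ is at least that of $h_c$ minus $2\varepsilon$.

Put $\bar h(\xi)=K^{-1}\sum_i\widehat h(i,\xi)$. When all these events occur, $\eta\,\mathbb E_\xi[\bar hu_c]\ge4\varepsilon$. Thus, with probability at least $1/2$, the index $c$ belongs to
$$\{c':\mathbb E_\xi[\bar hu_{c'}]\ge\rho/2\}.$$
Bessel's inequality gives $\sum_{c'}(\mathbb E_\xi[\bar hu_{c'}])^2\le\rho$, so this list has at most $4/\rho$ elements. ∎

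*Proof of Theorem 2.* The upper bound follows from (1). For the lower bound, let $k=\lfloor d/2\rfloor$ and write $\{0,1\}^d=[K]\times\Xi$, with $\Xi=\{0,1\}^k$ and $K=2^{d-k}$. Let $u_c=h_c$ range over the $M=2^k$ parities on $\Xi$. Then $\rho=1$, $\alpha=\eta=8\varepsilon\le1/4$ and $v_c=0$, so Assumption 1 holds.

Suppose that $Q=\lfloor c_0k/\alpha^2\rfloor$ queries suffice, where $c_0\in(0,1)$ is a small absolute constant. For $C_0$ large enough, $Q\ge1$ and $\sqrt K\ge2^{d/4}\ge126\,Q/\varepsilon^2$. Lemma 9 gives a list of size at most $4$ that contains $c$ with probability at least $1/2$.

Apply Theorem 4 with $\lambda=4$ and $\Lambda=k/5$. Choose $c_0$ so that $C\lambda^2\alpha^2Q\le k/10$. Then
$$\frac1{\sqrt2}\le C\left(\frac k\alpha\right)^2e^{k/5}\left(e^{-2k/5}+2^{-k/2}\right)\le C\left(\frac k\varepsilon\right)^2e^{-k/10}.$$
This is false when $d\ge C_0\log(1/\varepsilon)$ and $C_0$ is large. ∎

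*Proof of the lower bound in Theorem 3.* Let $q$ be a power of two with $\varepsilon^{-4/(d+2)}\le q<2\varepsilon^{-4/(d+2)}$, and let $\Xi=\mathbb F_q^d$. For $(a,b)\in\mathbb F_q^{d-1}\times\mathbb F_q$, consider the hyperplane
$$A_{a,b}=\Big\{\xi:\xi_d=b+\sum_{j<d}a_j\xi_j\Big\}.$$
Let $h_{a,b}$ equal $+1$ on $A_{a,b}$ and $-1$ elsewhere.

Containing a given point is an affine equation in $(a,b)$. Shattering $k$ points would therefore give a strictly decreasing chain of $k+1$ nonempty affine subspaces of $\mathbb F_q^d$. Hence this class has VC dimension at most $d$. Adding an ignored coordinate $i\in[K]$ does not change the VC dimension, so we may take $K$ as large as Lemma 9 requires.

Partition $\mathbb F_q$ into the pairs $\{b,b+1\}$. Let $c=(a,b)$ range over all $a$ and one $b$ from each pair, and set
$$u_c=\mathbf 1_{A_{a,b}}-\mathbf 1_{A_{a,b+1}}.$$
Then $M=q^d/2$, $\rho=2/q$, $\eta=4\varepsilon q$ and $\alpha^2=32\varepsilon^2q$.

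The functions $u_c$ have mean zero. Two of them are independent if their slopes $a$ differ, and have disjoint supports otherwise. They are therefore orthogonal. For the same reason, the Gram matrix of the $v_c$ is block diagonal, with blocks
$$\eta^4(\rho I-\rho^2\mathbf 1\mathbf 1^\top)\preceq\alpha^2\eta^2I.$$
Since $d\ge3$, the number $\eta$ tends to zero polynomially in $\varepsilon$. Thus Assumption 1 holds for small $\varepsilon$. The choice of $q$ also gives $\alpha^2=\Theta(\varepsilon^{2d/(d+2)})$ and $M\ge\alpha^{-4}$.

Take $\Lambda=1$ and $\lambda=2\log(1/\alpha)$, so that $1\le\lambda\le1/\eta$ for small $\varepsilon$. If $Q=\lfloor1/(\lambda\alpha)^2\rfloor$ queries sufficed, then Lemma 9 and Theorem 4 would give
$$\frac1{\sqrt2}\le C\left(q^{-(d-1)/2}+\frac1{\lambda^2}+\frac\alpha{\lambda^2}+\frac1{\lambda^3}\right).$$
The right-hand side tends to zero, which is a contradiction. Hence $Q_{\rm ag}(d,\varepsilon)>1/(\lambda\alpha)^2$ for all small $\varepsilon$. ∎

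## Appendix A. Proofs for Section 2.3: Realizable learning

We prove the lower bound in Theorem 1, one term at a time. Let $x_0,\dots,x_n$ be shattered, with $n=d-1$. After a fixed change of basis, we may assume that $|0\rangle=|x_0,+1\rangle$.

### A.1 The dimension term

The bound $\Omega(d/\sqrt\varepsilon)$ is due to [SSG24]. We include a proof by the adversary method [Amb02] that covers our whole range of parameters.

Let $\varphi\in(0,\pi/2]$ satisfy $\sin^2\varphi=8\varepsilon$. For $b\in\{\pm1\}^n$, let $U_b$ rotate $|0\rangle$ by the angle $\varphi$ toward $n^{-1/2}\sum_{j=1}^n|x_j,b_j\rangle$, and let it fix the orthogonal complement of that plane. This is a valid realizable oracle. A classifier of error at most $\varepsilon$ gets at most $n/8$ of the labels $b_j$ wrong.

Let $W_j$ project onto the span of $|x_j,+1\rangle-|x_j,-1\rangle$, and put $Z_j=I-2W_j$. If $b'$ is $b$ with coordinate $j$ flipped, then $U_{b'}=Z_jU_bZ_j$. With $E=U_b-I$, this gives
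$$U_b-U_{b'}=2W_jE+2Z_jEW_j,\qquad\|W_jE\|,\ \|EW_j\|\le\varphi/\sqrt n .$$
Let $\Psi_b$ be the learner's state. One query changes $\langle\Psi_b,\Psi_{b'}\rangle$ by at most
$$\frac{2\varphi}{\sqrt n}\big(\|W_jU_b\Psi_b\|+\|W_j\Psi_{b'}\|\big).$$
The projectors $W_j$ are mutually orthogonal, so the average of this quantity over uniform $b$ and $j$ is at most $4\varphi/n$. The same computation applies to inverse and controlled queries.

The average probability of mislabelling $x_j$ is at most $1/8+\delta<1/4$. Two states that can be distinguished with average error $\beta$ have overlap at most $2\sqrt{\beta(1-\beta)}$. By concavity, the average final overlap is at most $\sqrt3/2$. The initial overlap is $1$, so
$$Q\ge\frac{(1-\sqrt3/2)\,n}{4\varphi}=\Omega(d/\sqrt\varepsilon).$$

### A.2 The confidence term

We use the polynomial method, as in the small-error search bounds of [BCWZ99]. For $b\in\{\pm1\}$ and real $\varphi$, let $U_{b,\varphi}$ rotate $|0\rangle$ by $\varphi$ toward $|x_1,b\rangle$. At $\varphi=0$ the two oracles coincide. Choose $b$ so that, on this common oracle, the learner outputs $\widehat h(x_1)\ne b$ with probability at least $1/2$.

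Let $A(\varphi)$ be the probability of this event on $U_{b,\varphi}$. It is a trigonometric polynomial of degree at most $2Q$ with values in $[0,1]$. Bernstein's inequality gives $|A^{(k)}|\le(2Q)^k$. Put $\varphi_0=\arcsin\sqrt\varepsilon$. Then $A(0)\ge1/2$, while correctness forces $A\le\delta$ on $(\varphi_0,2\varphi_0]$.

Let $k=\lfloor\log(1/\delta)/\log(4e)\rfloor\ge1$. Interpolate $A$ at the nodes $\varphi_0(1+j/k)$ for $j=1,\dots,k$. The absolute values of the Lagrange coefficients at $0$ sum to at most
$$\sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{4^{k-1}k^k}{k!}\le\frac{(4e)^k}4 .$$
The remainder formula for interpolation yields
$$\frac12\le A(0)\le\frac{\delta(4e)^k}4+\frac{(2Q)^k(2\varphi_0)^k}{k!}\le\frac14+\left(\frac{4eQ\varphi_0}k\right)^k.$$
Therefore $Q\ge k/(16e\varphi_0)=\Omega(\log(1/\delta)/\sqrt\varepsilon)$. Together with Appendix A.1, this proves the lower bound in Theorem 1. ∎

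## Appendix B. Proofs for Section 2.4: Agnostic learning

The upper bound in Theorem 3 uses three known results.

- **Covering numbers [Hau95].** Under any distribution on $\mathcal X$ and for $r\le1$, the class $\mathcal H$ contains an $r$-cover of size $O_d(r^{-d})$ in the disagreement pseudometric.
- **Relative deviations [BBL05, Theorem 5.1].** Let $P_n$ be the empirical measure of $n\ge2$ i.i.d. examples, and let $\gamma=Cd\log n/n$. With probability at least $0.9$, every set $A=\operatorname{ER}(h)\setminus\operatorname{ER}(h')$ with $h,h'\in\mathcal H$ satisfies $|P(A)-P_n(A)|\le\sqrt{\gamma P_n(A)}+\gamma$.
- **Multivariate mean estimation [CHJ22].** Let $X$ be a known $\mathbb R^m$-valued function of the example, with covariance $\Sigma$, and let $t\ge1$. With probability at least $0.9$, all coordinates of $\mathbb E_PX$ can be estimated to within $\sqrt{\operatorname{tr}\Sigma}/t$. This takes $t$ queries, up to factors polylogarithmic in the parameters.

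*Proof of the upper bound in Theorem 3.* Choose $\rho=2^{-J}$ with $\varepsilon^{2/(d+1)}\le\rho<2\varepsilon^{2/(d+1)}$. Measure $n=O_d(\rho\varepsilon^{-2}\log(1/\varepsilon))$ examples, so that $\gamma\le\varepsilon^2/(256\rho)\le\rho$.

Condition on the relative deviation bound. Two hypotheses at empirical distance at most $r$, where $r\ge\rho$, have true distance at most $6r$. If their empirical distance is at most $\rho$, then $P_n$ estimates the difference of their errors to within $4\sqrt{\gamma\rho}\le\varepsilon/4$.

For $j=0,\dots,J$, let $\mathcal N_j\subseteq\mathcal H$ be an empirical $2^{-j}$-cover of size $O_d(2^{jd})$, with $\mathcal N_0=\{h_0\}$. For $j\ge1$, assign to each member of $\mathcal N_j$ a nearest parent in $\mathcal N_{j-1}$. Form a vector $X$ whose first coordinate is the loss of $h_0$ and whose other coordinates are the loss differences between each child and its parent. Then
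$$\operatorname{tr}\Sigma\le1+\sum_{j=1}^J12\cdot2^{-j}|\mathcal N_j|=O_d\big((J+1)\rho^{1-d}\big).$$
Estimate every coordinate of $\mathbb E_PX$ to within $\varepsilon/(4(J+1))$. This takes $O_d(\rho^{(1-d)/2}\varepsilon^{-1}\log^C(1/\varepsilon))$ queries.

Summing these estimates along chains of parents gives the error of each member of $\mathcal N_J$ to within $\varepsilon/4$. For an arbitrary $h\in\mathcal H$, take the estimate for its nearest member of $\mathcal N_J$ and add the empirical difference of their errors. This estimates $\operatorname{err}_P(h)$ to within $\varepsilon/2$, simultaneously for all $h$, with probability at least $0.8$. A minimizer of the estimates then has excess error at most $\varepsilon$.

Up to logarithmic factors, the total number of queries is
$$O_d\left(\frac\rho{\varepsilon^2}+\frac{\rho^{(1-d)/2}}\varepsilon\right)=O_d\left(\varepsilon^{-2+\frac2{d+1}}\right).\qquad∎$$
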